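\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\Dom}{\operatorname{Dom}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\SC}{\mathrm{SC}}

\begin{document}

\title{Two sharp thresholds for spectral curvature in free probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be a self-adjoint $n$-tuple with Lipschitz conjugate variables $\xi$. Diez's free Obata theorem assumes a positive lower bound on the Jacobian $\mathscr J\xi$. We assume instead a positive lower bound on the operator $\theta\Delta^{\otimes}+\mathscr J\xi$, where $\Delta^\otimes$ is the tensor free Laplacian, and determine how large $\theta$ may be.

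Obata rigidity holds for every $\theta<1$ and fails at $\theta=1$. For $\theta\le 1/2$, and without any extremal function, Dabrowski's stochastic flow converges to an embedding of $W^*(X)$ into $L(\mathbb F_\infty)$ under which the generators are Malliavin differentiable, and every projection in a matrix algebra over $C^*(1,X)$ has integer trace. For every $\theta>1/2$ and every $n$ we construct a tuple satisfying the condition for which the convergence, the differentiability and the integrality all fail.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Spectral curvature bounds in geometry}

Many theorems about manifolds of positive Ricci curvature remain true when the pointwise bound is replaced by positivity of a Schr\"odinger operator $-\theta\Delta_g+\mathrm{Ric}$. The curvature may then be very negative on a small set. The hypothesis weakens as $\theta$ grows, so each theorem has a critical coefficient. Such coefficients have been found for the Bishop--Gromov and Bonnet--Myers theorems by Antonelli and Xu \cite{AX}, and for the Cheeger--Gromoll theorem by Antonelli, Pozzetta and Xu \cite{APX}. There is also a probabilistic side, due to Elworthy and Rosenberg \cite{ER}: spectral positivity controls the moments of the derivative of a stochastic flow, and decay of these moments forces homotopy groups to vanish.

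We ask for the critical coefficients in free probability.

\subsection{Curvature in free probability}

Let $X=(X_1,\dots,X_n)$ have Lipschitz conjugate variables $\xi$ in the sense of Dabrowski \cite{Dab14}. Diez \cite{D1} introduced the condition $CD(c,\infty)$, which means $\mathscr J\xi\ge c$. He proved a free version of the rigidity theorems of Obata and Cheng--Zhou \cite{CZ}: under $CD(1,\infty)$ the free Poincar\'e constant $C_P$ is at most $1$, and a function attaining the value $1$ produces a free semicircular direction.

More is now known under $CD(c,\infty)$ with $c>0$. Diez \cite{D2} showed that the free Laplacian has compact resolvent, and that Dabrowski's stochastic flow yields an embedding of $W^*(X)$ into $L(\mathbb F_\infty)$. Diez and Wirth \cite{DW} compared Dirichlet forms through this embedding. Among other things, they deduced that the trace takes integer values on $K_0(C^*(1,X))$. For Gibbs laws of suitably convex potentials, the absence of projections goes back to Guionnet and Shlyakhtenko \cite{GS}. A Bakry--\'Emery calculus for polynomial potentials is developed in \cite{CGP}. The curvature and convexity assumptions in these results are all pointwise.

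\subsection{Outline of the results}

We say that $X$ satisfies $\SC_\theta(\kappa)$ if
\[
\theta\,\Delta^\otimes+\mathscr J\xi\ \ge\ \kappa
\]
as an operator on $1$-forms. The case $\theta=0$ is $CD(\kappa,\infty)$. For $\theta>0$ the condition allows $\mathscr J\xi$ to be arbitrarily negative (Remark~\ref{rem:dip}). For tuples with Lipschitz conjugate variables we find two critical values, both independent of $n$.

The first is $\theta=1$. The free Obata theorem holds under $\SC_\theta(1)$ for every $\theta<1$, and fails under $\SC_1(1)$ (Theorem~\ref{thm:obata}). This is a short extension of the argument in \cite{D1}.

The second is $\theta=1/2$, and it is our main result. If $\SC_{1/2}(\kappa)$ holds with $\kappa>0$, then (Theorem~\ref{thm:main}):
\begin{enumerate}
\item Dabrowski's flow converges to an embedding $\Phi:W^*(X)\to L(\mathbb F_\infty)$;
\item the Malliavin derivatives satisfy $\sum_i\|D\Phi(X_i)\|^2\le n/\kappa$;
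\item projections in matrix algebras over $C^*(1,X)$ have integer trace.
\end{enumerate}
For every $\theta>1/2$ and every $n$ there is a tuple satisfying $\SC_\theta(1)$ for which (1) and (3) fail, and which has no Malliavin differentiable embedding into any free Gaussian algebra (Theorem~\ref{thm:sharp}). So the convergence theorem of \cite{D2} and the integrality theorem of \cite{DW} extend from $\theta=0$ to $\theta=1/2$, and no further. We do not claim that $1/2$ is critical for the bare existence of a von Neumann algebra embedding.

The main new tool is an exact identity, Proposition~\ref{prop:moment}. It bounds the mean square of the derivative of the flow by the semigroup of the operator
\[
\mathcal LA=\tfrac12\big(\Delta^\otimes A+\mathscr J\xi\,A+A\,\mathscr J\xi\big),
\]
and it uses the coassociativity of the free difference quotients. The operator $\mathcal L$ contains one Laplacian and two curvature terms, which explains the value $1/2$. Once this estimate is available, the passage to infinite time follows the idea of \cite{D2}, and the index argument is that of \cite{DW}. The counterexamples are laws with two narrow wells.

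\section{Preliminaries}

\subsection{Free difference quotients and conjugate variables}

Let $(M,\tau)$ be a tracial von Neumann algebra generated by self-adjoint elements $X_1,\dots,X_n$. Put $M_0=\C\langle X_1,\dots,X_n\rangle$ and $H=L^2(M)$. Inner products are linear in the first variable, and embeddings are unital and trace-preserving.

A \emph{$1$-form} is an element of $H\otimes\C^n\otimes H$, that is, a row of $n$ elements of $L^2(M\bar\otimes M^{op})$. The $1$-forms are an $M$-bimodule under outer multiplication, and they carry the antiunitary involution $(a\otimes e_i\otimes b)^\dagger=b^*\otimes e_i\otimes a^*$. The algebra $\mathsf M=M_n(M\bar\otimes M^{op})$ acts on them from the right:
\[
(a\otimes e_i\otimes b)(e_{pq}\otimes x\otimes y)=\delta_{ip}\;ax\otimes e_q\otimes yb .
\]
We give $\mathsf M$ the trace $\Tr=\Tr_n\otimes\tau\otimes\tau$, so that $\Tr(1)=n$.

The free gradient is the derivation $\partial$ on $M_0$ with $\partial X_i=1\otimes e_i\otimes1$. \emph{Throughout the paper $X$ has Lipschitz conjugate variables} \cite[Definition 1]{Dab14}. This means that the vectors $\xi_i=\partial^*(1\otimes e_i\otimes 1)$ exist, that they lie in the domain of the closure of $\partial$ (again written $\partial$), and that
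\[
R:=\mathscr J\xi=(\partial_j\xi_i)_{i,j}\in\mathsf M .
\]
Let $\mathcal R\omega=\omega R$ and $\Delta=\partial^*\partial$. Let $\Delta^\otimes$ be the closure of $\Delta\otimes1+1\otimes\Delta$, acting entrywise on $1$-forms and on $L^2(\mathsf M)$. We use the following facts, which are collected in \cite[Section 2]{D1}.

\begin{itemize}
\item Polynomial tensors lie in $\Dom\partial^*$ \cite{V}. The space $M\cap\Dom\partial$ is a $*$-algebra on which the Leibniz rule and the identity $\partial(x^*)=(\partial x)^\dagger$ hold. The maps $e^{-t\Delta}$ are unital, completely positive and trace-preserving \cite{CS,Dab10}.
\item Voiculescu's Poincar\'e inequality $\|f-\tau(f)\|^2\le C_P\|\partial f\|^2$ holds with a finite optimal constant $C_P$ \cite{Dab10}.
\item One has $R=R^*$. For $f\in\Dom\Delta^{3/2}$ one has $\partial f\in\Dom\Delta^\otimes$ and $\partial\Delta f=(\Delta^\otimes+\mathcal R)\partial f$ \cite[Lemmas 19 and 36]{Dab14}.
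\end{itemize}
By uniqueness for the Cauchy problem, the last formula gives
\begin{equation}\label{eq:inter}
\partial e^{-t\Delta}f=e^{-t(\Delta^\otimes+\mathcal R)}\partial f,\qquad f\in\Dom\partial .
\end{equation}

\subsection{Free Gaussian algebras and Wick words}\label{ss:wick}

For a real Hilbert space $\K$, let $\Gamma(\K)$ be the von Neumann algebra generated by the semicircular field $s(h)$, $h\in\K$. Its $L^2$-space is the full Fock space over $\K_\C$. The free Malliavin derivative is the closed real derivation $D$ with $Ds(h)=1\otimes h\otimes1$, and $D^*D$ is the number operator $N$ \cite{BS}. The Leibniz rule holds on the $*$-algebra $\mathbb D=\Gamma(\K)\cap\Dom D$.

In $M*\Gamma(\K)$ define Wick words by $W(m_0)=m_0$ and
\[
W(m_0,h_1,m_1,\dots,m_k)=m_0s(h_1)W(m_1,\dots,m_k)-\langle h_1,h_2\rangle\tau(m_1)\,m_0W(m_2,\dots,m_k),
\]
where the last term is omitted if $k=1$. They give an isomorphism of $M$-bimodules \cite{Shl}
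\begin{equation}\label{eq:fock}
L^2(M*\Gamma(\K))=\bigoplus_{k\ge0}H\otimes(\K_\C\otimes H)^{\otimes k}.
\end{equation}
We call the factors $H$ \emph{slots}, numbered $0,\dots,k$. We call the other factors \emph{letters}, numbered $1,\dots,k$. The conditional expectation onto $\Gamma(\K)$ applies $\tau$ in every slot.

Extend $\partial$ to Wick words by $\partial s(h)=0$. Induction on $k$ shows that $\partial$ cuts one slot in two. In Sweedler notation $\partial_im=m'\otimes m''$,
\[
\partial_iW(m_0,\dots,m_k)=\sum_{j=0}^kW(m_0,\dots,h_j,m_j')\otimes W(m_j'',h_{j+1},\dots,m_k).
\]
Terms with different $(j,k)$ are orthogonal. Hence the Laplacian $\widetilde\Delta$ of the extended derivation acts on \eqref{eq:fock} as the sum of one copy of $\Delta$ for each slot.

\subsection{Dabrowski's flow}

Let $\G=\Gamma(L^2(\R_+;\R^n))\cong L(\mathbb F_\infty)$, with its $n$-dimensional free Brownian motion $B$. We write $(a\otimes e_i\otimes b)\#dB=a\,dB^i\,b$. The following result is from \cite{Dab14}: see Theorem 17 there and the stationarity results leading to Corollary 25. See also \cite[Section 4]{D2}.

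\begin{theorem}[Dabrowski]\label{thm:dab}
If $X$ has Lipschitz conjugate variables, there are embeddings $\Phi_t:M\to M*\G$, $t\ge0$, with the following property. For $f\in M_0$, the process $F_t=\Phi_t(f)$ is an adapted solution of the mild equation
\[
F_t=e^{-t\widetilde\Delta/2}f+\int_0^te^{-(t-s)\widetilde\Delta/2}\big(\partial F_s\#dB_s\big).
\]
\end{theorem}

We now write the solution out. Put $\F_k=H\otimes(\C^n\otimes H)^{\otimes k}$, so that the $k$-th summand of \eqref{eq:fock} is $L^2(\R_+^k;\F_k)$. Let $\Delta_k$ be the sum of the Laplacians of the slots of $\F_k$. Let $\partial^{(j)}$ be the closed operator from $\F_k$ to $\F_{k+1}$ that applies $\partial$ in slot $j$; it creates the letter in position $j+1$. For $u\in\F_k$ we write $u_t=e^{-t\Delta_k/2}u$. Then
\begin{equation}\label{eq:mass}
\|u\|^2=\|u_t\|^2+\int_0^t\sum_{j=0}^k\|\partial^{(j)}u_s\|^2\,ds .
\end{equation}

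The stochastic integral inserts, at the cut, a letter whose time is later than all the others. We therefore parametrize $\R_+^k$, up to a null set, by the ordered times $s_1<\dots<s_k$ and the slots $j_l\in\{0,\dots,l-1\}$ in which the letters are successively inserted. By induction on $k$, the component $F_t^{(k)}$ of $F_t$ vanishes for $s_k>t$, and for $s_k<t$ it equals
\begin{equation}\label{eq:kernel}
e^{-(t-s_k)\Delta_k/2}\,\partial^{(j_k)}\,e^{-(s_k-s_{k-1})\Delta_{k-1}/2}\cdots\partial^{(j_1)}\,e^{-s_1\Delta/2}f .
\end{equation}
By \eqref{eq:mass} these kernels define a contraction in $f$, so the formula holds for all $f\in H$.

Applying $\tau$ in every slot removes the leftmost exponential in \eqref{eq:kernel}. Thus $E_\G F_t$ is the restriction to $\{s_k<t\}$ of a family of kernels that does not depend on $t$. Since $\|E_\G F_t\|\le\|f\|$, we conclude that
\begin{equation}\label{eq:mart}
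E_\G F_t\text{ is continuous in $t$, has nondecreasing norm, and converges as }t\to\infty .
\end{equation}

\section{Obata rigidity and the threshold $1$}

\begin{definition}
Let $\theta\ge0$ and $\kappa\in\R$. The tuple $X$ satisfies the \emph{spectral curvature condition} $\SC_\theta(\kappa)$ if
\[
\theta\langle\Delta^\otimes\omega,\omega\rangle+\langle\omega R,\omega\rangle\ge\kappa\|\omega\|^2
\]
for every $1$-form $\omega\in\Dom\Delta^\otimes$.
\end{definition}

It is enough to test polynomial $1$-forms, since they are a form core. The condition weakens as $\theta$ increases. Replacing $X$ by $cX$ replaces $\kappa$ by $\kappa/c^2$.

\begin{lemma}\label{lem:pointwise}
If $R\ge-\eta$ with $\eta\ge0$, then $\SC_\theta(\theta/C_P-\eta)$ holds for $0\le\theta\le1$.
\end{lemma}

\begin{proof}
Let $\mathcal A=\Delta^\otimes+\mathcal R$. Let $\mathcal Z$ be the range of $\partial$, which is closed by the Poincar\'e inequality. By \eqref{eq:inter}, $\mathcal Z$ reduces $\mathcal A$, and the unitary $\partial\Delta^{-1/2}:H\ominus\C1\to\mathcal Z$ carries $\Delta$ to $\mathcal A|_{\mathcal Z}$. So $\mathcal A\ge1/C_P$ on $\mathcal Z$.

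The kernel of $\Delta^\otimes$ is spanned by the forms $\partial X_i\in\mathcal Z$, and $\Delta^\otimes\ge1/C_P$ on the complement of its kernel. So $\mathcal A\ge1/C_P-\eta$ on $\mathcal Z^\perp$, and hence on all $1$-forms. Finally, $\theta\Delta^\otimes+\mathcal R=\theta\mathcal A+(1-\theta)\mathcal R$.
\end{proof}

\begin{theorem}\label{thm:obata}
Let $X$ have Lipschitz conjugate variables and satisfy $\SC_\theta(1)$, where $0\le\theta\le1$. Then $C_P\le1$, and the centered $f$ with $\|f\|=\|\partial f\|$ form the space $E_1=\ker(\Delta-1)$.
\begin{enumerate}
\item If $\theta<1$, then $r=\dim E_1\le n$. There is an orthogonal change $Y$ of the centered variables such that $Y_1,\dots,Y_r$ is a basis of $E_1$ and a standard semicircular family free from $(Y_{r+1},\dots,Y_n)$. In particular $M\cong L(\mathbb F_r)*W^*(Y_{r+1},\dots,Y_n)$.
\item For $\theta=1$ and every $n$, there is such a tuple for which $E_1\neq0$ but $E_1$ contains no nonzero affine function of $X$.
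\end{enumerate}
\end{theorem}

\begin{proof}
We have $\mathcal A\ge1+(1-\theta)\Delta^\otimes$. Restricting to $\mathcal Z$ gives $C_P\le1$, and the spectral theorem identifies the extremal functions with $E_1$.

(1) If $f\in E_1$, then $\mathcal A\partial f=\partial f$, so $\partial f\in\ker\Delta^\otimes$. Hence $f=\sum c_i(X_i-\tau(X_i))$ with $|c|=\|f\|$, and also $f=\Delta f=\sum c_i\xi_i$. The space $E_1$ is $*$-closed. We may therefore choose an orthonormal basis of it with real coefficient vectors, and complete these vectors to an orthogonal matrix.

The resulting variables satisfy $\tau(Y_kP)=(\tau\otimes\tau)(\partial_{Y_k}P)$ for $k\le r$ and all polynomials $P$. By traciality and induction on the degree in $Y_1,\dots,Y_r$, these relations determine all moments of $Y$ from those of $(Y_{r+1},\dots,Y_n)$. A standard semicircular family free from the latter tuple satisfies the same relations.

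(2) Take $n$ free copies of the equilibrium measure of the potential $x^2/2+x^4/4$. Then $\xi_i=X_i+X_i^3$ and $R\ge1$. Under a positive lower bound on $R$, the operator $\Delta$ has compact resolvent \cite{D2}, so $1/C_P$ is an eigenvalue. There is no nonconstant affine eigenfunction, because $\Delta X_i=X_i+X_i^3$. Rescale $X$ so that $C_P=1$. Lemma~\ref{lem:pointwise} with $\eta=0$ then gives $\SC_1(1)$.
\end{proof}

\begin{remark}\label{rem:dip}
For $\theta>0$, the condition $\SC_\theta(1/2)$ implies no pointwise lower bound on $R$, even for laws close to the standard semicircular law $\sigma$.

Fix $K>0$. Choose a real $h\in C_c^\infty(\R)$ of integral zero such that $g(x)=2\,\mathrm{p.v.}\!\int h(y)(x-y)^{-1}dy$ has $\min g'<-K-1$. For small $\ell$, the measure $\sigma+\ell h(x/\ell)\,dx$ is a probability measure with conjugate variable $x+\ell g(x/\ell)$. Its Jacobian $R_\ell(x,y)$ is continuous and takes values below $-K$.

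The functions $R_\ell$ are uniformly bounded, and they tend to $1$ off the diagonal as $\ell\to0$. The tensor Laplacian of $\sigma$ has compact resolvent. Hence $|R_\ell-1|\le o(1)(1+\Delta^\otimes)$ as forms on $L^2(\sigma\otimes\sigma)$. The densities with respect to $\sigma$ tend to $1$ uniformly, so $\SC_\theta(1/2)$ holds for small $\ell$.
\end{remark}

\section{Stability of the flow and the threshold $1/2$}

\subsection{The second moment identity}

The maps $Q_t=e^{-t\Delta^\otimes/2}$ form a strongly continuous semigroup of positive contractions on $L^1(\mathsf M)$ and on $L^2(\mathsf M)$. On both spaces, the bounded perturbation
\[
\mathcal LA=\tfrac12(\Delta^\otimes A+RA+AR)
\]
defines a semigroup $e^{-t\mathcal L}$. It preserves positivity, by the Trotter formula applied to $Q_t$ and $A\mapsto e^{-tR/2}Ae^{-tR/2}$.

\begin{lemma}\label{lem:L}
If $\SC_{1/2}(\kappa)$ holds, then $\mathcal L\ge\kappa$ on $L^2(\mathsf M)$.
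\end{lemma}

\begin{proof}
The condition applied to the rows of $A$ gives
$\frac12\langle\Delta^\otimes A,A\rangle+\langle AR,A\rangle\ge\kappa\|A\|_2^2$.
Since $\Delta^\otimes$ commutes with the adjoint, the rows of $A^*$ give the same inequality with $RA$ in place of $AR$. Take the average.
\end{proof}

For $\Omega\in\F_k$ and $A\in\mathsf M$, write $\Omega A^{[l]}$ for the action of $A$ on the factor $H\otimes\C^n\otimes H$ formed by letter $l$ and its two neighbouring slots. Let
\[
\mathcal T=\{a\in M\cap\Dom\Delta:\ \Delta a\in M\}.
\]
This space is invariant under $e^{-t\Delta}$ and contains $(\lambda+\Delta)^{-1}M$ for all $\lambda>0$. It is therefore a core for $\Delta$ and is weak$^*$ dense in $M$. A \emph{test matrix} is a linear combination of elements $e_{pq}\otimes a\otimes b$ with $a,b\in\mathcal T$.

\begin{lemma}\label{lem:gamma}
For $\Omega\in\Dom\Delta_k$, $1\le l\le k$ and every test matrix $A$,
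\begin{multline*}
\langle(\Delta_k\Omega)A^{[l]},\Omega\rangle+\langle\Omega A^{[l]},\Delta_k\Omega\rangle\\
=\langle\Omega(\Delta^\otimes A)^{[l]},\Omega\rangle+2\sum_{i=0}^k\langle(\partial^{(i)}\Omega)A^{[l_i]},\partial^{(i)}\Omega\rangle .
\end{multline*}
Here $l_i$ is the position of the old letter $l$ after the cut: $l_i=l+1$ if $i<l$, and $l_i=l$ otherwise.
\end{lemma}

\begin{proof}
Let $a,g,h\in\mathcal T$. The Leibniz rule gives
\begin{align*}
\langle(\Delta g)a,h\rangle+\langle ga,\Delta h\rangle
&=2\langle\partial g\cdot a,\partial h\rangle+\langle\partial g,h\cdot\partial a^*\rangle+\langle g\cdot\partial a,\partial h\rangle,\\
\langle g\,\Delta a,h\rangle=\langle\partial a,\partial(g^*h)\rangle
&=\langle\partial a\cdot h^*,\partial g^*\rangle+\langle g\cdot\partial a,\partial h\rangle .
\end{align*}
Applying $\dagger$ shows that $\langle\partial a\cdot h^*,\partial g^*\rangle=\langle\partial g,h\cdot\partial a^*\rangle$. Therefore
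\[
\langle(\Delta g)a,h\rangle+\langle ga,\Delta h\rangle=\langle g\,\Delta a,h\rangle+2\langle\partial g\cdot a,\partial h\rangle .
\]
The same identity holds for left multiplication.

Let $A=e_{pq}\otimes a\otimes b$. Use the identity for right multiplication by $a$ in slot $l-1$, for left multiplication by $b$ in slot $l$, and for multiplication by $1$ in the other slots. This proves the polarized form of the lemma for elementary tensors with slots in $\mathcal T$. These span a core for $\Delta_k$, and every term is continuous in the graph norm.
\end{proof}

For $u\in\Dom\Delta_k^{1/2}$ define $\rho(u)\in L^1(\mathsf M)_+$ by
\[
\Tr(\rho(u)A)=\sum_{j=0}^k\langle(\partial^{(j)}u)A^{[j+1]},\partial^{(j)}u\rangle,\qquad A\in\mathsf M .
\]
Thus $\Tr\rho(u)=\|\Delta_k^{1/2}u\|^2$, and $\rho(X_i)=e_{ii}\otimes1\otimes1$. The next identity needs no curvature assumption.

\begin{proposition}\label{prop:moment}
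For $u\in\Dom\Delta_k^{1/2}$ and $t\ge0$,
\[
e^{-t\mathcal L}\rho(u)=\rho(u_t)+\int_0^t\sum_{j=0}^ke^{-(t-s)\mathcal L}\rho(\partial^{(j)}u_s)\,ds .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the equation for a single cut.}
Let $\Omega_s=\partial^{(j)}u_s$. Tensor \eqref{eq:inter} with the semigroups of the other slots. It follows that $\Omega_s$ is continuous for $s\ge0$, is smooth for $s>0$ with values in $\Dom\Delta_{k+1}$, and satisfies
\begin{equation}\label{eq:Omega}
\dot\Omega_s=-\tfrac12\big(\Delta_{k+1}\Omega_s+\Omega_sR^{[j+1]}\big).
\end{equation}

\emph{Step 2: exchanging two cuts.}
For $s>0$ and $i\le j$ we claim that
\begin{equation}\label{eq:coass}
\partial^{(j+1)}\partial^{(i)}u_s=\partial^{(i)}\partial^{(j)}u_s .
\end{equation}
For polynomial tensors this is clear if $i<j$, and it is coassociativity if $i=j$. So for polynomial tensors $v\in\F_k$ and $V\in\F_{k+2}$,
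\[
\langle\partial^{(i)}v,\partial^{(j+1)*}V\rangle=\langle\partial^{(j)}v,\partial^{(i)*}V\rangle .
\]
This extends by continuity to $v\in\Dom\Delta_k^{1/2}$. Both sides of \eqref{eq:coass} exist by Step 1, so the claim follows.

Two successive cuts create letters in two positions $a<b$ of $\{1,\dots,k+2\}$. Each such pair arises exactly twice, once with $a$ created first and once with $b$ created first. By \eqref{eq:coass}, both orders give the same vector $u_s^{ab}$. Now let $A$ act at one of the two new letters, and sum over all pairs of successive cuts. Whether we always use the first letter created or always the second, the result is
\[
\sum_{a<b}\big\langle u_s^{ab}(A^{[a]}+A^{[b]}),u_s^{ab}\big\rangle .
\]
With the second letter, this sum is by definition $\Tr(\gamma_sA)$, where $\gamma_s=\sum_j\rho(\partial^{(j)}u_s)$. With the first letter, it is the sum produced by Lemma~\ref{lem:gamma} for the vectors $\Omega=\partial^{(j)}u_s$ and $l=j+1$.

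\emph{Step 3: integration.}
Put $\rho_s=\rho(u_s)$. By \eqref{eq:Omega}, Lemma~\ref{lem:gamma} and Step 2,
\[
\frac d{ds}\Tr(\rho_sA)=-\Tr(\rho_s\,\mathcal LA)-\Tr(\gamma_sA),\qquad s>0,
\]
for every test matrix $A$. Taking $A=1$ shows that $\Tr\gamma_s$ is integrable near $0$.

The matrices $Q_rA$ are again test matrices. They are norm Lipschitz and weak$^*$ differentiable in $r$. We may therefore differentiate $\Tr(\rho_sQ_{t-s}A)$ in $s$ and integrate over $(0,t)$. Test matrices separate the points of $L^1(\mathsf M)$, so we obtain
\[
\rho_t=Q_t\rho_0-\int_0^tQ_{t-s}\big(\tfrac12(R\rho_s+\rho_sR)+\gamma_s\big)\,ds .
\]
By Gronwall's lemma this equation has only one continuous solution. By Duhamel's formula that solution is $e^{-t\mathcal L}\rho_0-\int_0^te^{-(t-s)\mathcal L}\gamma_s\,ds$.
\end{proof}

\begin{corollary}\label{cor:energy}
Let $f\in\Dom\partial$ and $F_t=\Phi_t(f)$. Then
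\[
\|\partial F_t\|^2\le\Tr\big(e^{-t\mathcal L}\rho(f)\big),
\qquad
\sum_kk\,\|F_t^{(k)}\|^2\le\int_0^t\|\partial F_s\|^2ds .
\]
\end{corollary}

\begin{proof}
Put $q_t(u)=\Tr(e^{-t\mathcal L}\rho(u))\ge0$. Proposition~\ref{prop:moment} gives
\[
q_t(u)=\|\Delta_k^{1/2}u_t\|^2+\int_0^t\sum_jq_{t-s}(\partial^{(j)}u_s)\,ds .
\]
Start from $u=f$, substitute this identity into itself $K$ times, and drop the nonnegative remainder. By \eqref{eq:kernel} we get $q_t(f)\ge\sum_{k\le K}\|\partial F_t^{(k)}\|^2$. Letting $K\to\infty$ proves the first inequality.

Let $b_k=\int_0^t\|\partial F_s^{(k)}\|^2ds$. By \eqref{eq:mass} and \eqref{eq:kernel}, we have $\|F_t^{(k)}\|^2+b_k=b_{k-1}$ for $k\ge1$. Hence $\sum_{k>m}\|F_t^{(k)}\|^2\le b_m$. Summing over $m\ge0$ proves the second inequality.
\end{proof}

\subsection{Embedding and integrality}

Diez and Wirth \cite{DW} showed that a Malliavin differentiable projection has integer trace, by an index argument of the kind introduced by Connes \cite{Connes}. We include a proof of the version that we need.

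\begin{lemma}\label{lem:index}
Suppose that $\Phi:M\to\Gamma(\K)$ is an embedding with $\Phi(X_i)\in\mathbb D$ for all $i$. Then $(\Tr_m\otimes\tau)(p)\in\mathbb Z$ for every projection $p\in M_m(C^*(1,X))$.
\end{lemma}

\begin{proof}
Projections at distance less than $1$ have the same trace. So we may assume that $p=g(Y)$, where $Y=Y^*\in M_m(M_0)$ and $g$ is smooth. The matrix $y=\Phi(Y)$ has entries in $\mathbb D$. For a polynomial $P$, the Leibniz rule and the joint functional calculus of left and right multiplication by $y$ give
\[
\|DP(y)\|\le\sup_{|x|\le\|y\|}|P'(x)|\;\|Dy\| .
\]
Approximating $g$ in $C^1$ shows that $\Phi(p)\in M_m(\mathbb D)$. From now on we write $p$ for $\Phi(p)$.

Let $\F=L^2(\Gamma(\K))$, and let $T:\F\to\F\otimes\K_\C$ split off the last letter of a tensor, with $T1=0$. Then $TT^*=1$, the operator $1-T^*T$ is the projection onto $\C1$, and $T=(1\otimes1\otimes\tau)D$ on $\Dom D$. By the Leibniz rule, for $x\in\mathbb D$ the operator $Tx-(x\otimes1)T$ is
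\[
z\longmapsto(1\otimes1\otimes\tau)(Dx\cdot z).
\]
This is the Hilbert--Schmidt operator corresponding to $Dx$, and the correspondence is isometric and bimodular.

Let $T$ act diagonally on $\F^m$. Put $p'=p\otimes1$, and regard $V=p'Tp$ as an operator from the range of $p$ to the range of $p'$. With $\operatorname{tr}$ the operator trace,
\begin{align*}
\operatorname{tr}(p-V^*V)&=(\Tr_m\otimes\tau)(p)+\|(1-p')Tp\|_{HS}^2,\\
\operatorname{tr}(p'-VV^*)&=\|p'T(1-p)\|_{HS}^2 .
\end{align*}
The two Hilbert--Schmidt norms equal $\|(1-p)\cdot Dp\cdot p\|$ and $\|p\cdot Dp\cdot(1-p)\|$. These coincide, because $\dagger$ combined with matrix transposition fixes $Dp$ and exchanges the two corners. Thus $V$ is Fredholm, and its index, the difference of the two traces, is $(\Tr_m\otimes\tau)(p)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $X$ have Lipschitz conjugate variables and satisfy $\SC_\theta(\kappa)$ with $\theta\le1/2$ and $\kappa>0$.
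\begin{enumerate}
\item There is an embedding $\Phi:M\to\G\cong L(\mathbb F_\infty)$ such that $\Phi_t(f)\to\Phi(f)$ in $L^2$ for every $f\in M$.
\item Each $\Phi(X_i)$ lies in $\mathbb D$, and $\sum_i\|D\Phi(X_i)\|^2\le n/\kappa$.
\item Every projection in $M_m(C^*(1,X))$ has integer trace for $\Tr_m\otimes\tau$. In particular, the spectrum of every self-adjoint polynomial in $X$ is connected.
\end{enumerate}
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:energy} and Lemma~\ref{lem:L},
\begin{equation}\label{eq:decay}
\sum_i\|\partial\Phi_t(X_i)\|^2\le\langle e^{-t\mathcal L}1,1\rangle_{L^2(\mathsf M)}\le ne^{-\kappa t}.
\end{equation}
The operator $\Delta_k$ is at least $1/C_P$ on the orthogonal complement of the words whose slots are all constant. Hence
\[
\|\Phi_t(X_i)-E_\G\Phi_t(X_i)\|^2\le C_P\,ne^{-\kappa t}.
\]
By \eqref{eq:mart}, $\Phi_t(X_i)$ therefore converges to an element of $L^2(\G)$.

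The maps $\Phi_t$ are multiplicative and preserve both the operator norm and the $L^2$-norm. So the convergence extends to $M_0$ and then to $M$, and the limit $\Phi$ is an embedding into $\G$. This proves (1).

By Fatou's lemma and the second inequality of Corollary~\ref{cor:energy},
\[
\sum_i\|N^{1/2}\Phi(X_i)\|^2\le\int_0^\infty\sum_i\|\partial\Phi_s(X_i)\|^2ds .
\]
By \eqref{eq:decay} this is at most $n/\kappa$, which is (2). Assertion (3) follows from Lemma~\ref{lem:index}.
\end{proof}

Equality holds in (2) for a standard semicircular tuple, where $\kappa=1$ and $\Phi(X_i)=\int_0^\infty e^{-s/2}dB^i_s$.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, the algebra $M$ is Connes embeddable, has the Haagerup property and is strongly solid. For a tuple with Lipschitz conjugate variables, these hypotheses hold whenever $\mathscr J\xi\ge-\eta$ with $\eta<1/(2C_P)$.
\end{corollary}

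\begin{proof}
The three properties hold for $L(\mathbb F_\infty)$, the last by \cite{OP}, and they pass to von Neumann subalgebras. The second statement follows from Lemma~\ref{lem:pointwise}.
\end{proof}

\section{Two wells: the constant $1/2$ is optimal}

Let $n=1$ and let $\mu$ be the law of $X$. Then $\partial g(x,y)=(g(x)-g(y))/(x-y)$. For the laws below, the conjugate variable $\xi(x)=2\,\mathrm{p.v.}\!\int(x-y)^{-1}d\mu(y)$ agrees on the support with a smooth function. Polynomial approximation in $C^2$ then shows that $\xi$ is a Lipschitz conjugate variable. It also shows that every smooth $g$ lies in $\Dom\Delta$, with
\begin{equation}\label{eq:oneD}
\Delta g(x)=2\,\mathrm{p.v.}\!\int\frac{g(x)-g(z)}{(x-z)^2}\,d\mu(z)=\xi(x)g'(x)-2\int g[x,x,z]\,d\mu(z).
\end{equation}
Here $g[x,x,z]$ is the second divided difference. In particular $\Delta g$ is Lipschitz on the support.

\subsection{The spectral lower bound}

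Fix $\alpha\in(0,1)$ and put $\beta=1-\alpha$. For $0<w<1/8$ let
\[
\mu_w=\alpha\,\sigma_++\beta\,\sigma_- ,
\]
where $\sigma_\pm$ is the image of the standard semicircular law $\sigma$ under $s\mapsto\pm\frac12+ws$.

\begin{proposition}\label{prop:wells}
Let $\theta>1/2$. For all sufficiently small $w$, the law $\mu_w$ satisfies $\SC_\theta(\kappa)$ with some $\kappa>0$.
\end{proposition}

\begin{proof}
Constants depend only on $\alpha$ and $\theta$. On the two wells,
\begin{align*}
\xi(\tfrac12+ws)&=\frac{\alpha s}w+2\beta\int\frac{d\sigma(u)}{1+w(s-u)},\\
\xi(-\tfrac12+wt)&=\frac{\beta t}w-2\alpha\int\frac{d\sigma(u)}{1+w(u-t)} .
\end{align*}
Write a polynomial $\omega(x,y)$ as four blocks $\omega_{\pm\pm}(s,t)\in L^2(\sigma\otimes\sigma)$, with means $c_{\pm\pm}$. Put $d=\|\omega_{++}\|^2+\|\omega_{--}\|^2$.

\emph{The diagonal blocks.}
On these, $R$ equals $\alpha w^{-2}+O(1)$ and $\beta w^{-2}+O(1)$. For small $w$ they contribute at least $c_0w^{-2}d$ to $\langle\omega R,\omega\rangle$, where $c_0>0$.

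\emph{The curvature on an off-diagonal block.}
On the block $(+,-)$,
\[
R=\frac{\alpha s-\beta t}w+2-(\alpha s-\beta t)(s-t)+O(w),
\]
which has mean $1+O(w)$. Write $\omega_{+-}=c+\phi$ with $c=c_{+-}$. Let $N_s$ and $N_t$ be the number operators in the two variables, and define $v\ge0$ by
\[
v^2=w^{-2}\langle(\alpha N_s+\beta N_t)\phi,\phi\rangle .
\]
Then $\|\phi\|\le Cwv$. We have $\alpha s-\beta t=(\alpha N_s+\beta N_t)(s-t)$ and $\langle\alpha s-\beta t,s-t\rangle=1$. So the Cauchy--Schwarz inequality gives $|\langle\phi,\alpha s-\beta t\rangle|\le wv$. The contribution of this block to $\langle\omega R,\omega\rangle$ is therefore at least
\[
\alpha\beta\big(|c|^2-2|c|v-Cw(|c|^2+v^2)\big).
\]

\emph{The energy on that block.}
Let $g$ be a function of one variable, with blocks $g_\pm\in L^2(\sigma)$ of means $m_\pm$. Then
\[
\|\partial g\|^2\ge\frac{\alpha^2}{w^2}\langle Ng_+,g_+\rangle+\frac{\beta^2}{w^2}\langle Ng_-,g_-\rangle+\frac{2\alpha\beta}{(1+4w)^2}|m_+-m_-|^2 .
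\]
Apply this to $\omega(\cdot,y)$ for $y$ in the left well, and to $\omega(x,\cdot)$ for $x$ in the right well. By Jensen's inequality, these two parts of $\langle\Delta^\otimes\omega,\omega\rangle$ add up to at least
\[
\alpha\beta\Big(v^2+\frac{2\beta|c-c_{--}|^2+2\alpha|c-c_{++}|^2}{(1+4w)^2}\Big).
\]
Since $|c-c'|^2\ge(1-w)|c|^2-w^{-1}|c'|^2$, this is at least
\[
\alpha\beta\big(v^2+(2-Cw)|c|^2\big)-Cw^{-1}d .
\]

\emph{Conclusion.}
The block $(+,-)$ thus contributes to $\langle(\theta\Delta^\otimes+\mathcal R)\omega,\omega\rangle$ at least
\[
\alpha\beta\big((1+2\theta)|c|^2-2|c|v+\theta v^2\big)-Cw(|c|^2+v^2)-Cw^{-1}d .
\]
The quadratic form in $(|c|,v)$ has determinant
\[
\theta(1+2\theta)-1=(2\theta-1)(\theta+1)>0,
\]
so it is positive definite. The block $(-,+)$ satisfies the same estimate, using the other two parts of the energy. For small $w$ the terms $Cw^{-1}d$ are absorbed by $c_0w^{-2}d$. Since $\|\omega_{+-}\|^2\le|c|^2+Cw^2v^2$, and likewise for $\omega_{-+}$, the proposition follows.
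\end{proof}

\subsection{The flow remembers the well}

Lemma~\ref{lem:index} shows that a law with two wells has no differentiable embedding. We now prove that its flow does not approach $\G$ even in $L^2$.

\begin{proposition}\label{prop:memory}
Let $n=1$. Suppose that the support of $\mu$ is the union of two disjoint compact intervals $I$ and $J$, and that $\xi$ is the restriction of a smooth function. Then $p=1_I$ satisfies
\[
\inf_{t\ge0}\|\Phi_t(p)-E_\G\Phi_t(p)\|>0 .
\]
\end{proposition}

\begin{proof}
Assume that $I$ lies to the right of $J$. The functions $f,g$ below are real and smooth on $I\cup J$. Constants may depend on them and on $\mu$, but not on $t$.

\emph{Step 1: a positive quadratic form.}
Let $T_t=\Phi_t^*E_\G\Phi_t$, which is a symmetric Markov operator on $L^2(\mu)$. There is a symmetric probability measure $\pi_t$, with both marginals equal to $\mu$, such that $\langle T_tf,g\rangle=\int f(x)g(y)\,d\pi_t$. The quantity to be bounded below is
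\[
m(t)=\langle(1-T_t)p,p\rangle=\pi_t(I\times J).
\]
By \eqref{eq:mart}, $T_t$ is increasing and strongly continuous. Also $m(0)=\mu(I)\mu(J)>0$.

After the first cut in \eqref{eq:kernel}, the operators acting on the two halves of the word commute. The remaining sums and integrals run over all interlacings of a sequence of cuts in the left half with a sequence of cuts in the right half. Hence, with $f_s=e^{-s\Delta/2}f$,
\[
\langle T_tf,g\rangle=\tau(f)\tau(g)+\int_0^t\langle(T_{t-s}\otimes T_{t-s})\partial f_s,\partial g_s\rangle\,ds .
\]
It follows that
\[
\langle T_{t+h}f,g\rangle=\langle T_tf_h,g_h\rangle+\int_0^h\langle(T_{t+h-s}\otimes T_{t+h-s})\partial f_s,\partial g_s\rangle\,ds .
\]

Fix $t$, and write $\pi=\pi_t$ and $m=m(t)$. Let $\mathfrak q(f,g)$ be twice the right derivative of $\langle T_tf,g\rangle$. This form is positive semidefinite, because $T_t$ increases. Use the notation
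\[
[f]=f(x)-f(y),\qquad[\partial f]=\partial f(x,x')-\partial f(y,y').
\]
Differentiating in $h$ and using $\langle\Delta f,g\rangle=\langle\partial f,\partial g\rangle$, we get
\begin{equation}\label{eq:q}
\mathfrak q(f,g)=\frac12\int\big([f][\Delta g]+[g][\Delta f]\big)d\pi-\iint[\partial f][\partial g]\,d\pi(x,y)\,d\pi(x',y').
\end{equation}
From now on assume that $m\le\frac12\min(\mu(I),\mu(J))$.

\emph{Step 2: the value at $p$.}
Let $\pi_{IJ}$ denote the restriction of $\pi$ to $I\times J$, and similarly for the other blocks. Put $a=|x-x'|^{-1}$ and $b=|y-y'|^{-1}$. The function $\partial p(x,x')$ equals $a$ if $x$ and $x'$ lie in different intervals, and $0$ otherwise. Let
\[
S=4(\pi_{IJ}\otimes\pi_{JJ})(a^2)+4(\pi_{IJ}\otimes\pi_{II})(b^2).
\]
Using \eqref{eq:oneD}, the symmetry of $\pi$ and its marginals, we find
\begin{align*}
\int[p][\Delta p]\,d\pi&=S+4(\pi_{IJ}\otimes\pi_{JI})(a^2+b^2),\\
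\iint[\partial p]^2d\pi\,d\pi&=S+2(\pi_{IJ}\otimes\pi_{JI}+\pi_{II}\otimes\pi_{JJ})\big((a-b)^2\big).
\end{align*}
Therefore
\begin{equation}\label{eq:qp}
0\le\mathfrak q(p,p)=2(\pi_{IJ}\otimes\pi_{JI})\big((a+b)^2\big)-2(\pi_{II}\otimes\pi_{JJ})\big((a-b)^2\big).
\end{equation}
The first term is at most $Cm^2$. In the second term, $|a-b|\ge c\,|(x-y)-(x'-y')|$, and the cross term of the square integrates to zero by symmetry. The measures $\pi_{II}$ and $\pi_{JJ}$ have masses $\mu(I)-m$ and $\mu(J)-m$, which are bounded below. So \eqref{eq:qp} gives
\begin{equation}\label{eq:small}
\mathfrak q(p,p)\le Cm^2,\qquad(\pi_{II}+\pi_{JJ})\big((x-y)^2\big)\le Cm^2 .
\end{equation}

\emph{Step 3: linearization.}
We claim that
\begin{equation}\label{eq:lin}
\mathfrak q(f,g)=2\int_{I\times J}\mathfrak b_{x,y}(f,g)\,d\pi(x,y)+O(m^2),
\end{equation}
where
\begin{multline*}
\mathfrak b_{x,y}(f,g)=\tfrac12\big([f][\Delta g]+[g][\Delta f]\big)\\
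-2\int\big(\partial f(x,z)-\partial f(y,z)\big)\big(\partial g(x,z)-\partial g(y,z)\big)\,d\mu(z).
\end{multline*}
Indeed, the functions $f,\Delta f,\partial f$ and $g,\Delta g,\partial g$ are Lipschitz. By \eqref{eq:small}, the parts of \eqref{eq:q} involving only $\pi_{II}$ and $\pi_{JJ}$ are $O(m^2)$. The part of the double integral in which both points lie in off-diagonal blocks is also $O(m^2)$.

It remains to treat the case where one point, say $(x,y)$, lies in an off-diagonal block and $(x',y')$ lies in a diagonal block. Replacing $y'$ by $x'$ costs at most $Cm\,(\pi_{II}+\pi_{JJ})(|x'-y'|)$, which is $O(m^2)$ by \eqref{eq:small}. Replacing the distribution of $x'$ by $\mu$ costs a further $O(m^2)$. There are four symmetric terms of this type, and \eqref{eq:lin} follows.

\emph{Step 4: a negative direction.}
Take $f(z)=zp(z)$, and fix $x\in I$ and $y\in J$. By bilinearity, $\mathfrak b_{x,y}(f,f)-\mathfrak b_{x,y}(p,f^2)$ is unchanged when $f$ is replaced by $h=f-xp$. We have $[h]=[h^2]=0$ and $[p]=1$. Put $r=(z-x)/(z-y)$ for $z\in I$. Then \eqref{eq:oneD} gives
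\begin{align*}
\mathfrak b_{x,y}(h,h)&=-2\int_I(1-r)^2d\mu,\\
\mathfrak b_{x,y}(p,h^2)&=\int_I(r^2-1)\,d\mu+2\int_Ir(1-r)\,d\mu=-\int_I(1-r)^2d\mu .
\end{align*}
The ratio $1-r=(x-y)/(z-y)$ is bounded below. So \eqref{eq:lin} yields
\[
\mathfrak q(f,f)-\mathfrak q(p,f^2)\le-cm+Cm^2 .
\]
On the other hand, $\mathfrak q(f^2,f^2)\le Cm$ by \eqref{eq:lin}. Positivity of $\mathfrak q$ and \eqref{eq:small} then give
\[
\mathfrak q(f,f)-\mathfrak q(p,f^2)\ge-\mathfrak q(p,p)^{1/2}\,\mathfrak q(f^2,f^2)^{1/2}\ge-Cm^{3/2}.
\]
These two bounds are incompatible for small positive $m$. Thus $m(t)$ avoids a fixed interval $(0,m_0)$. It is continuous and $m(0)>0$, so $m(t)\ge m_0$ for all $t$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $\theta>1/2$, $n\ge1$ and $\alpha\in(0,1)$. There is an $n$-tuple $X$ with Lipschitz conjugate variables which satisfies $\SC_\theta(1)$ and has the following properties.
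\begin{enumerate}
\item The algebra $C^*(1,X)$ contains a projection $p$ of trace $\alpha$.
\item No embedding of $W^*(X)$ into a free Gaussian algebra maps all the $X_i$ into $\mathbb D$.
\item The $L^2$-distance from $\Phi_t(p)$ to $\G$ is bounded below by a positive constant, uniformly in $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:wells}, there is a variable $X_1$ satisfying $\SC_\theta(1)$ whose law is a dilation of some $\mu_w$. Let $X_2,\dots,X_n$ be a standard semicircular family free from $X_1$. Conjugate variables are unchanged when free variables are adjoined \cite{V}. So $X$ has Lipschitz conjugate variables, with $R=\mathrm{diag}(\partial_1\xi_1,1,\dots,1)$.

Only the first component of a $1$-form needs to be checked. Decompose both of its legs as in \eqref{eq:fock}, with $W^*(X_1)$ in place of $M$ and with $\K=\R^{n-1}$. The element $\partial_1\xi_1$ acts on the last slot of the left leg and the first slot of the right leg. By Section~\ref{ss:wick}, $\Delta^\otimes$ dominates the sum of the one-variable Laplacians of these two slots. The inequality for $X_1$, tensored with the identity, therefore gives $\SC_\theta(1)$ for $X$.

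Let $p$ be the spectral projection of $X_1$ for the right well. This gives (1), and (2) follows from Lemma~\ref{lem:index}. By Section~\ref{ss:wick}, the operators $\partial$ and $\Delta$ of $X$ restrict on $L^2(W^*(X_1))$ to those of $X_1$. By \eqref{eq:kernel}, the same is true of the flow. So (3) follows from Proposition~\ref{prop:memory}.
\end{proof}

\begin{remark}
For $n\ge2$ the variable $X_2$ is extremal for the Poincar\'e inequality. Thus, for $1/2<\theta<1$, the conclusions of Theorem~\ref{thm:main} can fail even when Obata's theorem splits off $n-1$ semicircular directions.
\end{remark}

\section{Open questions}

\subsection{Compactness of the resolvent}

Does $\SC_{1/2}(\kappa)$ with $\kappa>0$ imply that $\Delta$ has compact resolvent, as it does for $\theta=0$ by \cite{D2}? We control $e^{-t\mathcal L}1$ only in $L^2(\mathsf M)$. Exponential decay in operator norm would give, through Corollary~\ref{cor:energy}, a comparison of Dirichlet forms $\|D\Phi(f)\|\le C\|\partial f\|$.

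\subsection{A threshold for the von Neumann algebra}

The algebras in Theorem~\ref{thm:sharp} are free products of diffuse abelian algebras, so they do embed abstractly into $L(\mathbb F_\infty)$. What is the supremum of those $\theta$ for which $\SC_\theta(1)$ forces such an embedding? Theorem~\ref{thm:main} shows that it is at least $1/2$. By Theorem~\ref{thm:sharp}, a larger value cannot be reached by taking the limit of Dabrowski's flow.

\end{document}
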